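# A Sharp Threshold for Pruning to $N$:$M$-Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerators can exploit weight matrices that keep only $N$ out of every $M$ consecutive entries. With correlated input features, the kept weights can compensate for the pruned ones, but it has been unclear how much compensation can be guaranteed. We compare pruning with ridge regularization and find a sharp threshold. For every Hessian, if a ridge penalty leaves at most $N^2/(N+1)$ effective degrees of freedom in each cell, then some $N$:$M$ sparse vector has squared loss at most the ridge objective. Below the threshold, an algorithm that gradually prunes and regrows weights attains this value up to a factor $1+\varepsilon$ in polynomial time. Above it, the best mask can be worse by a power of the dimension, and approaching the ridge objective is NP-hard even when a lossless mask exists. For $2$:$4$ sparsity the threshold is $4/3$, whereas counting parameters suggests $2$. For Gaussian weights and any Hessian, the same algorithm is within a constant factor of the best sparse vector of comparable norm, if a small fraction of extra weights may be kept.

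## 1 INTRODUCTION

One-shot pruning reduces the inference cost of a large language model without retraining it. Each linear layer is replaced by a sparse layer with similar outputs on calibration data. To benefit from hardware support, the sparse layer may keep only $N$ weights in each cell of $M$ consecutive weights.

For uncorrelated features this problem is solved: Kübler et al. (2025) show that the WandA criterion (Sun et al., 2024) is optimal. With correlations, a weight in one cell can replace a weight in another, so the cells must be pruned in a coordinated way. Kübler et al. do this gradually, using a regularizer whose proximal operator they solve exactly. Their analysis concerns one step in one cell. It leaves open how small the loss of the whole layer can be made, and whether an efficient algorithm can get there.

Our main contribution is an answer in terms of ridge regularization. A ridge penalty spends a fractional number of parameters in each cell, its *effective degrees of freedom*. We determine when these can be exchanged for actual nonzero weights at no cost. Suppose every cell has at most $\tau$ effective degrees of freedom. In dimension $d$, the worst-case ratio between the optimal $N$:$M$ loss and the ridge objective is as follows.

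| Degrees of freedom per cell | Worst-case ratio |
|---|---|
| $\tau\le N^2/(N+1)$ | at most $1$ (Theorem 4) |
| $N^2/(N+1)<\tau<N$ | between $d^{\Omega(1)}$ and $d^{O(\log d)}$ (Theorems 8 and 9) |
| $\tau>N$ | infinite for large $d$ (Theorem 9) |

The first transition is also computational. Below it, a simple randomized pruner matches the ridge objective in polynomial time (Theorem 6). Above it, the task is NP-hard (Theorem 8).

As a consequence, $2$:$4$ pruning absorbs an arbitrarily strong signal in any evenly spread subspace covering less than a third of the dimensions. The bound of one third per cell cannot be raised. WandA, SparseGPT and the proximal pruner all fail on an instance of this kind with sixteen weights.

Appendix B contains the proofs.

## 2 PROBLEM AND RELATED WORK

### 2.1 One-Shot Pruning with Correlated Features

The rows of a layer can be pruned separately, so we consider one row $w^*\in\mathbb R^d$. Fix $1\le N<M$ and split the coordinates into $n=d/M$ cells of size $M$. Let $\mathbb S_{N:M}$ be the set of vectors with at most $N$ nonzero entries in each cell. For a Hessian $H\succeq0$, the problem is

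$$\mathrm{OPT}:=\min_{w\in\mathbb S_{N:M}}L(w),\qquad L(w):=(w-w^*)^\top H(w-w^*).\tag{1}$$

A *mask* is a set $S$ with exactly $N$ indices in each cell. We write $L_S$ for the minimum of $L$ over vectors supported on $S$.

SparseGPT (Frantar & Alistarh, 2023) treats (1) greedily with the criterion of Hassibi & Stork (1992). For proximal pruning, Liu et al. (2025) prove convergence to a critical point. Koyuncu (2026) analyzes $N$:$M$ magnitude pruning of random weights. None of these works relates the loss to the spectrum of a general Hessian. The related problem of column subset selection under partition constraints is hard to approximate (Bhaskara et al., 2025). Theorem 8 shows that (1) admits no multiplicative approximation either, so a guarantee for all instances needs another benchmark.

### 2.2 Ridge Regularization

For a positive diagonal matrix $K$, define the ridge objective and the degrees of freedom of a cell $c$ by

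$$R_K:=\min_{v\in\mathbb R^d}\{L(v)+v^\top Kv\},\qquad \mathrm{df}_c:=\sum_{i\in c}\ell_i,\qquad \ell_i:=[H(H+K)^{-1}]_{ii}.$$

The numbers $\ell_i\in[0,1)$ are the ridge leverage scores (Alaoui & Mahoney, 2015). Always $R_K\le w^{*\top}Kw^*$. Scaling $K$ up decreases every $\mathrm{df}_c$ towards zero. Thus, for any Hessian, a penalty that meets a given bound on the $\mathrm{df}_c$ can be found by bisection.

Write $H$ as the Gram matrix of feature vectors $x_1,\dots,x_d$ and let $y=\sum_iw_i^*x_i$. Then $L(w)=\|\sum_iw_ix_i-y\|^2$, and the Woodbury identity gives the following.

**Fact 1.** *With $F:=I+\sum_ix_ix_i^\top/K_{ii}$ we have $R_K=y^\top F^{-1}y$ and $\ell_i=x_i^\top F^{-1}x_i/K_{ii}$. This also holds for a target $y$ outside the span of the features.*

Rescaling the features reduces any instance to $K=I$.

### 2.3 Determinantal Sampling

If an unconstrained set $S$ is drawn with probability proportional to $\det H_{SS}/\det K_{SS}$, then $\mathbb E L_S=R_K$ (Dereziński et al., 2020; Fanuel et al., 2021). This identity is the closest precursor of our result. However, such a set typically overfills a constant fraction of the cells. We have to condition on an event of exponentially small probability without increasing the loss.

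We do so by extracting coefficients of a stable polynomial, as in Gurvits (2008) and Nikolov & Singh (2016), while tracking logarithmic derivatives, as in Marcus et al. (2015). Determinants can now be maximized under partition constraints up to a singly exponential factor (Sun & Vondrák, 2026; Bansal & Xu, 2026). That controls a product of eigenvalues and does not by itself bound the loss in a given direction.

Our analysis of the running time adapts the transport method behind the recent algorithms for counting common bases of two matroids (OpenAI, 2026; Chen & Liu, 2026). We claim no novelty for that method.

## 3 THRESHOLD FOR N:M SPARSITY

Throughout, let

$$\tau_N:=\frac{N^2}{N+1}=N-1+\frac1{N+1}.$$

### 3.1 From Ridge Regularization to Masks

We impose the sparsity constraint one cell at a time. The danger is that constraining one cell pushes degrees of freedom into the others. Two lemmas show that this cannot happen up to $\tau_N$. The first is a form of Darroch's (1964) rule for the mode of a sum of Bernoulli variables. Here $e_k$ denotes the elementary symmetric polynomial of degree $k$.

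**Lemma 2.** *If positive numbers $\xi_a$ satisfy $\sum_a\xi_a/(1+\xi_a)\le\tau_N$, then $e_N(\xi)\le e_{N-1}(\xi)$.*

The second concerns real stable polynomials, which are reviewed in Appendix A. We write $[t^N]$ for the coefficient of $t^N$.

**Lemma 3 (Constraining one cell).** *Let $p(t,s)$ be real stable with nonnegative coefficients and let $s_0\ge0$. Put $q(t)=p(t,s_0)$ and $r(t)=\partial_sp(t,s_0)$. If $q(0)>0$, $\deg q\ge N$ and $q'(1)/q(1)\le\tau_N$, then*

$$\frac{[t^N]r}{[t^N]q}\le\frac{r(1)}{q(1)}.$$

In our application, $r/q$ is either the expected loss or the expected number of weights in another cell. Neither increases, so the lemma can be applied again.

**Theorem 4 (Masks match ridge regularization).** *Let $H\succeq0$ and $w^*$ be arbitrary, and suppose that $\mathrm{df}_c\le\tau_N$ for all cells. Then*

$$\mathrm{OPT}\le R_K.$$

*If $H\succ0$, then $\mathbb E_{S\sim\pi}L_S\le R_K$ for the distribution $\pi(S)\propto\det H_{SS}/\det K_{SS}$ on masks.*

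The benchmark also bounds the optimum from below. Let $R(\tau)$ be the infimum of $R_K$ over penalties with all $\mathrm{df}_c\le\tau$. Sending $K_{ii}$ to $0$ on an optimal mask and to $\infty$ elsewhere gives the left inequality in

$$R(N+\varepsilon)\le\mathrm{OPT}\le R(\tau_N)\qquad\text{for all }\varepsilon>0.$$

On every instance, the combinatorial constraint therefore costs less than one degree of freedom per cell.

### 3.2 Full Algorithm

Each cell receives $M-N$ *slots*, so there are $m=n(M-N)$ slots in total. A slot is empty or holds the index of one pruned weight of its cell. The algorithm starts from the dense model and can revise every decision.

> **Algorithm 1** Prune and Regrow
>
> **Require:** $H$, $w^*$, $K$, damping $\delta>0$, pruning pressure $\beta>0$, number of steps $t$.
>
> 1. Empty all slots and set $S\leftarrow[d]$.
> 2. Repeat $t$ times:
>    - Pick a uniformly random slot, in cell $c$ say. If it holds an index, return that index to $S$.
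>    - For $i\in S\cap c$ compute $a_i\leftarrow\beta K_{ii}\,[((H+\delta K)_{SS})^{-1}]_{ii}$.
>    - Move $i$ from $S$ to the slot with probability $a_i/(1+\sum_ja_j)$. With the remaining probability leave the slot empty.
> 3. Return a minimizer of $L$ supported on $S$.

A step costs $O(d^2)$ operations with rank-one updates. For $K_{ii}\propto(w_i^*)^{-2}$, the score $a_i$ is inversely proportional to the Hassibi–Stork saliency, evaluated at the dense weights.

Let $G:=\beta K^{1/2}(H+\delta K)^{-1}K^{1/2}$. Let $\nu$ be the distribution on slot assignments that is proportional to $\det G_{TT}$, where $T=[d]\setminus S$ is the pruned set.

**Lemma 5 (Mixing).** *Let $B=1+M\beta/\delta$ and $0<\zeta<1$. After $t\ge2m^3B^3(m\log B+\log(1/\zeta))$ steps, the state of Algorithm 1 is within total variation distance $\zeta$ of $\nu$.*

This bound is useful only if a polynomial pressure $\beta$ fills all slots. That follows from a second application of Theorem 4.

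**Theorem 6 (Polynomial time below the threshold).** *Let $0<\varepsilon<1/2$ and suppose that $\mathrm{df}_c\le\tau_N-\varepsilon$ for all cells. Run Algorithm 1 with $\delta=\varepsilon/M$, $\beta=n$, and $t$ from Lemma 5 for $\zeta=\varepsilon/12$. With probability at least $\varepsilon/12$, its output satisfies*

$$w\in\mathbb S_{N:M}\qquad\text{and}\qquad L(w)\le(1+\varepsilon)R_K.$$

Success can be checked, and $O(\varepsilon^{-1}\log(1/\eta))$ runs reduce the failure probability to $\eta$. The number of arithmetic operations is polynomial in $d$ and $1/\varepsilon$. It does not depend on the condition number of $H$.

### 3.3 Above the Threshold

A single cell can violate the bound of Theorem 4 as soon as it exceeds $\tau_N$. The example is the perturbed simplex of Deshpande et al. (2006). We show that these violations multiply when such cells are composed.

**Lemma 7 (Amplification).** *Let $\tau>\tau_N$. There are rational constants $\kappa_1>\kappa_2>0$ with the following property. Take an instance with target $y\ne0$, all $\mathrm{df}_c\le\tau$, and $R_K\le\rho$. From $N+1$ copies of it and one new cell, one can build an instance with all $\mathrm{df}_c\le\tau$, optimal loss $\kappa_1\mathrm{OPT}$, and ridge objective at most $\kappa_2\rho$. The new target lies in the span of the features, even if $y$ did not.*

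**Theorem 8 (Sharpness).** *For every $1\le N<M$ and $\tau>\tau_N$ there is $\gamma>0$ such that the following hold for rational instances with all $\mathrm{df}_c\le\tau$.*

*(a) For infinitely many $d$, some instance has $\mathrm{OPT}>d^\gamma R_K$.*

*(b) It is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>d^\gamma R_K$.*

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm guarantees loss $d^\gamma R_K$ above the threshold, even when a lossless mask is promised.

Counting parameters explains a second, later transition.

**Theorem 9 (Second transition).** *Fix $0<\varepsilon<1$. If all $\mathrm{df}_c\le N-\varepsilon$, then $\mathrm{OPT}\le d^{C\log d/\varepsilon}R_K$, where $C$ depends only on $M$. If only $\mathrm{df}_c\le N+\varepsilon$ is required, then $\mathrm{OPT}/R_K$ is unbounded for every fixed $n\ge1/\varepsilon$.*

### 3.4 Comparison with the Best Mask

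For random weights, a few extra entries suffice to compete with exhaustive search on every Hessian.

**Theorem 10 (Constant-factor approximation).** *For all $C>0$ and $0<\eta<1$ there are constants $\beta$ and $C'$, depending only on $C,\eta,M$, with the following property. Let $H\succeq0$ and $\kappa>0$. Suppose that for $w^*\sim\mathcal N(0,I)$, with probability at least $1/2$, some $w\in\mathbb S_{N:M}$ has*

$$L(w)\le\kappa d\qquad\text{and}\qquad\|w-w^*\|^2\le Cd.$$

*Run Algorithm 1 with $K=\kappa I$, $\delta=1$ and $t$ from Lemma 5 for $\zeta=1/4$. Then for every $w^*$, with probability at least $1/2$, the output is $N$:$M$ sparse apart from at most $\eta d$ entries and has loss at most $C'\kappa\|w^*\|^2$.*

## 4 EXAMPLES

### 4.1 Toy Problem

Take four cells that each contain the same four orthonormal features, and let $w^*$ equal $(5,5,1,1)$ in every cell. A $2$:$4$ mask is lossless if it covers all four features. Each missed feature costs at least $16$.

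WandA keeps the first two features in every cell. SparseGPT moves pruned weight to later copies of the same feature. The total weight of the third or fourth feature never exceeds $4<5$, so it selects the same mask. In exact arithmetic, the proximal pruner of Kübler et al. has identical iterates in the four cells, so it also covers only two features. All three methods have loss at least $32$, even after optimal updates of the kept weights.

Here $\mathrm{df}_c<1$ for every $K=\kappa I$. With $\kappa=1/20$ and $\varepsilon=1/4$, Theorem 6 gives loss at most $13$. A successful run is therefore lossless.

### 4.2 Spiked Hessians

Activations often consist of a strong low-rank part and a weak remainder.

**Corollary 11.** *Let $\Pi$ be an orthogonal projection with $\sum_{i\in c}\Pi_{ii}\le\tau$ for all cells. Let $H\preceq\Gamma\Pi+\lambda I$ with $\Gamma,\lambda>0$. If $\tau<\tau_N$, then regardless of $\Gamma$,*

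$$\mathrm{OPT}\le\frac{M}{\tau_N-\tau}\,\lambda\|w^*\|^2,$$

*and Algorithm 1 attains this bound up to a factor $3$ in polynomial time. If $\tau>\tau_N$, there are such instances with $\mathrm{OPT}\ge d^{\Omega(1)}\lambda\|w^*\|^2$.*

For $2$:$4$ sparsity and a projection with constant diagonal, $\tau<4/3$ means rank below $d/3$.

### 4.3 Power-Law Hessians

**Corollary 12.** *Fix $\alpha>0$ and $\mu\ge1$. Suppose that $H$ has eigenvalues $\lambda_j=\Theta(j^{-\alpha})$ and an orthonormal eigenbasis in which every vector has squared mass at most $\mu M/d$ on every cell. Then Algorithm 1 finds $w\in\mathbb S_{N:M}$ with $L(w)=O(\lambda_d\|w^*\|^2)$ in polynomial time. For Gaussian $w^*$ this is $O(\mathrm{OPT})$ with probability tending to one.*

The approximation factor is constant although the condition number grows like $d^\alpha$, and no extra entries are used.

## 5 Discussion

We have shown that $N$:$M$ sparsity is at least as accurate as ridge regularization with $N^2/(N+1)$ degrees of freedom per cell. This constant is optimal both for the existence of a good mask and for finding one. The results hold for any positive semidefinite Hessian, including that of a quadratic model of an entire network.

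These are worst-case guarantees, and we report no experiments. Our bound of $O(d^7\log d)$ steps for fixed $M$ and $\varepsilon$ is far too large for language models. The constant in Theorem 10 is exponential in $1/\eta$. Existing heuristics may well beat $R_K$ on typical layers.

Two questions remain. One is whether the threshold can be reached at a cost close to that of SparseGPT. The other is whether the ratio between the two transitions is polynomial, where we proved only a quasi-polynomial upper bound.

## A Stable Polynomials

A real polynomial is *real stable* if it does not vanish when all variables have positive imaginary part. In one variable this means that all roots are real. We use the following known facts. For (S1)–(S3) see Borcea et al. (2009) and Wagner (2011).

**(S1)** If all $B_i\succeq0$, then $\det(I+\sum_iz_iB_i)$ is real stable.

**(S2)** Differentiation and substitution of a real number for a variable give a real stable polynomial or zero. Hence so does extraction of a coefficient. Polarization preserves real stability. So does homogenization, if the coefficients are nonnegative.

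**(S3)** If $g(x,z)$ is real stable, so is $(\sum_{i\in c}\partial_{z_i}-x)g$. Indeed, $\operatorname{Im}(\partial_{z_i}g/g)\le0$ when all variables lie in the upper half-plane. Taking $g$ independent of $x$ and setting $x=-1$ shows that $1+\sum_{i\in c}\partial_{z_i}$ preserves real stability.

**(S4)** A real stable polynomial with nonnegative coefficients is log-concave on the positive orthant (see Anari & Oveis Gharan, 2017).

**(S5)** Let $\sum_S\mu(S)z^S$ be multi-affine, homogeneous of degree $k$ and real stable, with $\mu\ge0$. For all $k$-sets $S,T$ and $i\in S\setminus T$, there is $j\in T\setminus S$ with $\mu(S)\mu(T)\le k^2\mu(S-i+j)\mu(T+i-j)$ (Anari et al., 2021).

## B Proofs

### B.1 Proof of Lemma 2

Suppose that $e_N>e_{N-1}$, and put $\theta=e_{N-1}/e_N<1$. Let $\xi_{-a}$ omit the entry $a$, and define

$$u_a=\frac{\xi_ae_{N-1}(\xi_{-a})}{e_N(\xi)},\qquad v_a=\frac{\xi_ae_{N-2}(\xi_{-a})}{e_{N-1}(\xi)},$$

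with $e_{-1}=0$. Then $0<u_a\le1$, $\sum u_a=N$, $\sum v_a=N-1$ and $u_a/\xi_a=\theta(1-v_a)$. Newton's inequality $e_{N-1}^2\ge e_{N-2}e_N$ for $\xi_{-a}$ gives $u_a\ge v_a$. Therefore

$$\sum_au_a^2\Big(1+\frac1{\xi_a}\Big)<\sum_a\big(u_a^2+u_a(1-v_a)\big)=N+\sum_au_a(u_a-v_a)\le N+1.$$

By Cauchy–Schwarz,

$$N^2\le\sum_a\frac{\xi_a}{1+\xi_a}\cdot\sum_au_a^2\Big(1+\frac1{\xi_a}\Big)<\tau_N(N+1)=N^2,$$

a contradiction. ∎

### B.2 Proof of Lemma 3

By (S2), $q(t)=q(0)\prod_a(1+\xi_at)$ with all $\xi_a>0$. Moreover, $\sum_a\xi_a/(1+\xi_a)=q'(1)/q(1)\le\tau_N$.

For $\operatorname{Im}t>0$, the roots $s_j$ of $p(t,\cdot)$ lie in the closed lower half-plane and differ from $s_0$. Hence $r(t)/q(t)=\sum_j(s_0-s_j)^{-1}$ has nonpositive imaginary part. A real rational function with this property has only simple real poles with positive residues, and its polynomial part is affine and nonincreasing. Since $r/q\ge0$ for $t>0$, the affine part is constant. Thus

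$$\frac{r(t)}{q(t)}=b_0+\sum_a\frac{b_a}{1+\xi_at},\qquad b_a\ge0.$$

Lemma 2, applied to $\xi_{-a}$, gives

$$e_N(\xi)=e_N(\xi_{-a})+\xi_ae_{N-1}(\xi_{-a})\ge(1+\xi_a)e_N(\xi_{-a}).$$

Consequently,

$$\frac{[t^N]r}{[t^N]q}=b_0+\sum_ab_a\frac{e_N(\xi_{-a})}{e_N(\xi)}\le b_0+\sum_a\frac{b_a}{1+\xi_a}=\frac{r(1)}{q(1)}.\qquad∎$$

### B.3 Proof of Theorem 4

Let $K=I$, and first assume $H\succ0$. By (S1) and Cauchy–Binet,

$$p_0(t,z):=\det\Big(I+\sum_ct_c\sum_{i\in c}x_ix_i^\top+zyy^\top\Big)=\sum_{S\subseteq[d]}\det H_{SS}\,(1+zL_S)\prod_ct_c^{|S\cap c|}\tag{2}$$

is real stable. Put $p_k=[t_k^N]p_{k-1}$ for $k=1,\dots,n$. These polynomials are real stable and have nonnegative coefficients.

We evaluate logarithmic derivatives at $z=0$ with all remaining $t_c=1$. We claim that

$$\partial_z\log p_k\le R_K\qquad\text{and}\qquad\partial_{t_c}\log p_k\le\mathrm{df}_c\quad(c>k).$$

For $k=0$, both are equalities by Fact 1.

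Assume the claim for $k-1$. Let $s$ be $z$ or some $t_c$ with $c>k$. In $p_{k-1}$, fix all variables except $t_k$ and $s$ at the evaluation point. The polynomial $q$ of Lemma 3 has positive coefficients in degrees $0,\dots,M$, because all principal minors of $H$ are positive. Also $q'(1)/q(1)\le\mathrm{df}_k\le\tau_N$. Lemma 3 gives $\partial_s\log p_k\le\partial_s\log p_{k-1}$, which proves the claim.

By (2), $\partial_z\log p_n=\mathbb E_\pi L_S$. This proves the theorem for $H\succ0$.

For singular $H$, replace $K$ by $(1+\varepsilon)I$. This strictly decreases every nonzero $\mathrm{df}_c$, so the hypothesis holds for $H+\eta I$ when $\eta$ is small. Adding $\eta I$ does not decrease $\mathrm{OPT}$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### B.4 Proof of Lemma 5

**Notation.** A state is a word $\sigma=(\sigma_1,\dots,\sigma_m)$, where the letter $0$ marks an empty slot. For any word over $\{0,\dots,d\}$, let $\omega$ be $0$ if a nonzero letter repeats. Otherwise let $\omega=\det G_{TT}$, where $T$ is the set of nonzero letters. Then $\nu=\omega/Z$ with $Z=\sum_\sigma\omega(\sigma)$.

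Jacobi's identity for complementary minors gives $a_i=\det G_{T+i,T+i}/\det G_{TT}$. Thus each step resamples one slot from its conditional distribution under $\nu$.

Extend $\omega$ multilinearly to linear combinations of letters. Let $\mathbf 1_s$ be the sum of the letters allowed in slot $s$, including $0$. With $g(z)=\det(I+\operatorname{diag}(z)G)$ and $\partial_0$ the identity, we have $\omega(j_1,\dots,j_k)=\partial_{j_1}\cdots\partial_{j_k}g(0)$. Every list $\mathbf w$ of letters and vectors $\mathbf 1_s$ has two properties.

**(W1)** Since $G\preceq(\beta/\delta)I$, we have $0\le\omega(i,\mathbf w)\le(\beta/\delta)\omega(\mathbf w)$ for $i\neq0$. Hence $\omega(\mathbf w)\le\omega(\mathbf 1_s,\mathbf w)\le B\omega(\mathbf w)$.

**(W2)** The bilinear form $\omega(\cdot,\cdot,\mathbf w)$ has at most one positive eigenvalue. To see this, let $q$ be obtained from $g$ by applying the operators in $\mathbf w$. If $q(0)=0$, the form vanishes by (W1). Otherwise $q$ is real stable. For $h=(h_0,h')$, at $z=0$,

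$$\omega(h,h,\mathbf w)=q\,(h_0+\partial_{h'}\log q)^2+q\,\partial_{h'}^2\log q,$$

and the last term is nonpositive by (S4).

**The variance of one slot.** Let $f$ be a function on states, extended arbitrarily to words of weight zero. Let $\sigma^s$ be $\sigma$ with slot $s$ emptied, and put

$$\mathcal D=\sum_\sigma\omega(\sigma)\sum_s\big(f(\sigma)-f(\sigma^s)\big)^2.$$

Fix a slot $s$ and a prefix $(\sigma_1,\dots,\sigma_{s-1})$ of positive weight. We omit the prefix from the arguments of $\omega$ and $f$. Let $\mathcal D'$ be the part of $\mathcal D$ coming from states with this prefix.

For a letter $a$ of slot $s$, put $z_a=\omega(a,\mathbf 1_{s+1},\dots,\mathbf 1_m)$ and

$$h_a=\mathbb E[f\mid\text{prefix},\sigma_s=a]-\mathbb E[f\mid\text{prefix}],$$

with $h_a=0$ if $z_a=0$. Then $\sum_az_ah_a=0$. We will show that

$$V:=\sum_az_ah_a^2\le2mB^2\mathcal D'.\tag{3}$$

**Transport.** For each word $\rho$ on the slots $s+1,\dots,t-1$, we construct a linear combination $h_\rho$ of letters such that

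$$\omega(h_\rho,\rho,\mathbf 1_t,\dots,\mathbf 1_m)=0.\tag{4}$$

For the empty word take $h=\sum_ah_a\,a$.

Given $h_\rho$, let $Q=\omega(\cdot,\cdot,\rho,\mathbf 1_{t+1},\dots,\mathbf 1_m)$. Let $j,l$ range over the letters of slot $t$, and solve the Laplacian system

$$\sum_lQ(j,l)(\phi_j-\phi_l)=Q(j,h_\rho)\qquad\text{for all }j.$$

If $Q=0$, take $\phi=0$. Otherwise, by (W1), each $j$ has $Q(j,0)>0$ or $Q(j,\cdot)=0$. So the letters with nonzero rows form a connected graph. The right-hand sides sum to zero by (4), and a solution exists. Regard it as the combination $\phi=\sum_l\phi_l\,l$, and add a constant to its entries so that $Q(\phi,\mathbf 1_t)=0$. Set

$$h_{\rho j}=h_\rho+\sum_l(\phi_l-\phi_j)\,l.$$

Then $Q(h_{\rho j},j)=0$, which is (4) for the word $\rho j$.

**Energy.** Define $\mathcal E_\rho=\sum_{j,l}Q(j,l)(\phi_j-\phi_l)^2=2Q(\phi,h_\rho)$. If $Q\ne0$, then $Q(\mathbf 1_t,\mathbf 1_t)>0$ and $Q(h_\rho+\phi,\mathbf 1_t)=0$. Thus (W2) gives $Q(h_\rho+\phi,h_\rho+\phi)\le0$. Since the entries of $Q$ are nonnegative, $Q(\phi,\phi)\ge-\mathcal E_\rho/2$. Hence

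$$\mathcal E_\rho\le-2Q(h_\rho,h_\rho).\tag{5}$$

Fix a slot $t'>s$. For $s<t\le t'$, let $\Phi_t$ be the sum of $\omega(h_\rho,h_\rho,\rho,(\mathbf 1_k)_{k\ge t,\,k\ne t'})$ over all words $\rho$ on the slots $s+1,\dots,t-1$.

We claim that $\Phi_{t+1}\ge\Phi_t$ for $t<t'$. Let $Y=\omega(\cdot,\cdot,\cdot,\rho,(\mathbf 1_k)_{k>t,\,k\ne t'})$. Then

$$\begin{aligned}\sum_jY(h_{\rho j},h_{\rho j},j)={}&Y(h_\rho,h_\rho,\mathbf 1_t)+2\sum_{j,l}(\phi_l-\phi_j)Y(h_\rho,l,j)\\&+\sum_{j,l,l'}(\phi_l-\phi_j)(\phi_{l'}-\phi_j)Y(l,l',j).\end{aligned}$$

The middle sum vanishes by antisymmetry. In the last sum, average the coefficient over the cyclic shifts of $(j,l,l')$. This gives

$$\tfrac16\big[(\phi_j-\phi_l)^2+(\phi_l-\phi_{l'})^2+(\phi_{l'}-\phi_j)^2\big]\ge0,$$

which proves the claim.

The inequality $-h_ah_b\le(h_a^2+h_b^2)/2$ and (W1) give $-\Phi_{s+1}\le BV$. By (5), the energies at slot $t'$ therefore satisfy

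$$\sum_\rho\mathcal E_\rho\le-2\Phi_{t'}\le2BV.\tag{6}$$

**Proof of (3).** Now let $\rho$ range over words on all slots after $s$. Let $\psi^\rho_{t,l}=\phi_l-\phi_{\rho_t}$ be the coefficient added at slot $t$. Here $\phi$ depends only on the letters of $\rho$ before slot $t$. We have three identities:

$$V=\sum_{\rho,a}h_a\omega(a,\rho)f(a,\rho),$$

$$0=\sum_{\rho,l}\psi^\rho_{t,l}\,\omega(l,\rho)f(0,\rho^t)\qquad\text{for each }t,$$

$$0=\sum_ah_a\omega(a,\rho)+\sum_{t,l}\psi^\rho_{t,l}\,\omega(l,\rho)\qquad\text{for each }\rho.$$

The first uses $\sum_az_ah_a=0$. The second follows by exchanging $l$ and $\rho_t$. The third is (4). Together they give

$$V=\sum_{\rho,a}h_a\omega(a,\rho)\big[f(a,\rho)-f(0,\rho)\big]+\sum_{\rho,t,l}\psi^\rho_{t,l}\,\omega(l,\rho)\big[f(0,\rho^t)-f(0,\rho)\big].$$

Apply Cauchy–Schwarz with the weights $\omega$. By (6), the weighted squares of the coefficients sum to at most $V+2(m-1)BV\le2mBV$. By (W1), the weighted squares of the brackets sum to at most $B\mathcal D'$. This proves (3).

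**Mixing.** Summing (3) over slots and prefixes gives $Z\operatorname{Var}_\nu f\le2m^2B^2\mathcal D$. By (W1), a resampled slot is empty with probability at least $1/B$. So the Dirichlet form of the chain is at least $\mathcal D/(ZmB)$, and the spectral gap is at least $1/(2m^3B^3)$.

The transition operator is an average of orthogonal projections, so it has no negative eigenvalue. The initial state has probability $1/Z\ge B^{-m}$. After $t$ steps the distance to $\nu$ is thus at most $B^{m/2}\exp(-t/(2m^3B^3))\le\zeta$. ∎

### B.5 Proof of Theorem 6

**Damping.** Let $K=I$, and put

$$A=\frac{H+\delta I}{1-\delta},\qquad u=(H+\delta I)^{-1}Hw^*.$$

A tilde marks quantities of the instance with Hessian $A$, dense weights $u$ and penalty $I$. We have

$$A(A+I)^{-1}=\delta I+(1-\delta)H(H+I)^{-1}.\tag{7}$$

Completing the square gives $L(v)+\delta\|v\|^2=L_0+(1-\delta)\tilde L(v)$ with a constant $L_0\ge0$. Hence

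$$L_S\le L_0+(1-\delta)\tilde L_S,\qquad R_K=L_0+(1-\delta)\tilde R.\tag{8}$$

By (7), $\widetilde{\mathrm{df}}_c\le\mathrm{df}_c+M\delta\le\tau_N$. Theorem 4 and (8) give $\mathbb E_{\tilde\pi}L_S\le R_K$, where $\tilde\pi(S)\propto\det A_{SS}$.

**All slots are filled with constant probability.** Let $Z_k$ be the total weight of states with $k$ empty slots. With $\beta'=\beta/(1-\delta)$, Jacobi's identity reads

$$\det G_{TT}=\beta'^{\,|T|}\det A_{SS}/\det A.$$

Every mask arises from the same number of states. So, conditionally on all slots being filled, $S$ has distribution $\tilde\pi$.

A set with one extra index arises from that same number of states. It can be written as $S+i$, with $S$ a mask, in $N+1$ ways. Moreover, $\det A_{S+i,S+i}=\det A_{SS}\cdot\Delta_{S,i}$, where $\Delta_{S,i}$ is the squared distance of $\tilde x_i$ from the span of the features in $S$. Theorem 4 with target $\tilde x_i$ gives $\mathbb E_{\tilde\pi}\Delta_{S,i}\le\tilde\ell_i$. Therefore

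$$\frac{Z_1}{Z_0}=\frac{\sum_i\mathbb E_{\tilde\pi}\Delta_{S,i}}{\beta'(N+1)}\le\frac{n\tau_N}{n(N+1)}\le1.$$

Let $c(s)$ be the cell of slot $s$, and let $g$ be as in B.4. By (S2) and (S3), the polynomial

$$\sum_kZ_k(-x)^k=\prod_s\Big(\sum_{i\in c(s)}\partial_i-x\Big)g\,\Big|_{z=0}$$

has only real roots. Thus $\sum_kZ_kx^k=Z_0\prod_j(1+b_jx)$ with $b_j\ge0$ and $\sum_jb_j=Z_1/Z_0\le1$. It follows that $Z_0/Z\ge1/e$.

**Conclusion.** By Markov's inequality, $L_S\le(1+\varepsilon)R_K$ has $\tilde\pi$-probability at least $\varepsilon/2$. Success thus has $\nu$-probability at least $\varepsilon/(2e)\ge\varepsilon/6$. By Lemma 5, the algorithm loses at most $\varepsilon/12$ of this. ∎

### B.6 Proof of Lemma 7

Since $\tau>\tau_N$, there are rationals $a>\sqrt N$ and $b>0$ with

$$\frac{Na^2}{1+a^2}+\frac{b^2}{1+b^2}\le\tau.$$

On $\mathbb R^{N+1}$, let $J=\mathbf 1\mathbf 1^\top/(N+1)$ and $U=a(I-J)+bJ$.

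Place $N+1$ copies of the instance in orthogonal spaces, and let $Y$ have their targets as columns. The new cell consists of the columns of $YU$, padded with zero features, and has penalty $\rho$. The new target is $Y\mathbf 1=YU\mathbf 1/b$, which lies in the span of the features.

**Ridge objective.** Let $F_0$ be the direct sum of the matrices $F$ of the copies. The new matrix is $F'=F_0+YU^2Y^\top/\rho\succeq F_0$, so the old leverage scores do not increase. Since $Y^\top F_0^{-1}Y=R_KI$, the Woodbury identity gives

$$Y^\top F'^{-1}Y=(I/R_K+U^2/\rho)^{-1}\preceq\rho(I+U^2)^{-1}.$$

By Fact 1, the new cell has at most $\operatorname{Tr}[U^2(I+U^2)^{-1}]\le\tau$ degrees of freedom. The new ridge objective is at most $\kappa_2\rho$, where $\kappa_2=(N+1)/(1+b^2)$.

**Optimal loss.** Suppose the new cell has weights $v\in\mathbb R^{N+1}$. Then copy $l$ must approximate its target multiplied by $(\mathbf 1-Uv)_l$. The least total loss is $\mathrm{OPT}\cdot\|\mathbf 1-Uv\|^2$.

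Sparsity means that some $v_j=0$. Then $Uv$ ranges over the hyperplane orthogonal to $U^{-1}\mathbf e_j$, where $\mathbf e_j$ is a unit vector. So the minimum of $\|\mathbf 1-Uv\|^2$ is

$$\kappa_1=\frac{(\mathbf 1^\top U^{-1}\mathbf e_j)^2}{\|U^{-1}\mathbf e_j\|^2}=\frac{N+1}{1+Nb^2/a^2}.$$

Finally, $a^2>N$ gives $\kappa_1>\kappa_2$. ∎

### B.7 Proof of Theorem 8

Define $\gamma$ by $\kappa_1/\kappa_2=(N+1)^{2\gamma}$. Start from an instance of dimension $d_0$ with optimum at least $\theta$ and ridge objective at most $\rho$. After $k\ge1$ applications of Lemma 7,

$$d\le(N+1)^k(d_0+M),\qquad \mathrm{OPT}/R_K\ge(N+1)^{2\gamma k}\theta/\rho.$$

The ratio exceeds $d^\gamma$ as soon as

$$(N+1)^{\gamma k}>(d_0+M)^\gamma\rho/\theta.\tag{9}$$

**(a)** Start with no features and the target $1\in\mathbb R$, so that $\theta=\rho=1$.

**(b)** We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). Take orthonormal vectors $\mathbf e_{j,1},\dots,\mathbf e_{j,N}$ for each variable $j$ and $\mathbf e_C$ for each clause $C$. The target $y$ is the sum of all of them. The cell of variable $j$ contains

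$$\mathbf e_{j,1},\ \dots,\ \mathbf e_{j,N},\qquad \mathbf e_{j,N}+\sum_{C\ni j}\mathbf e_C,$$

padded with zeros. A satisfying assignment gives loss zero: use the last feature in place of $\mathbf e_{j,N}$ exactly for the true variables.

Conversely, suppose the loss is below $1/16$. Then every coordinate of the fit lies in $(3/4,5/4)$. So each cell uses its first $N-1$ features and exactly one of the other two, with a weight in this interval. Call $j$ true if it uses the last feature. The coordinate of a clause is the sum of the weights of its true variables, so each clause has exactly one true variable.

Choose $K=(2\sum_i\|x_i\|^2)I$. Then $\mathrm{df}_c\le1/2\le\tau$ and $R_K\le\rho:=\|y\|^2$. With $\theta=1/16$, condition (9) holds for some $k$ logarithmic in the size of the formula. The amplified instance is rational and has polynomial size. Its optimum is zero if the formula is satisfiable and exceeds $d^\gamma R_K$ otherwise. ∎

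### B.8 Proof of Theorem 9

**Reduction.** Let $K=I$ and use the damped instance of B.5 with $\delta=\varepsilon/(2M)$. By (7), $\widetilde{\mathrm{df}}_c\le N-\varepsilon/2$ and $\tilde R=u^\top A(A+I)^{-1}u\ge\delta\|u\|^2$. By Cauchy–Schwarz, $\tilde L_S\le\|u\|^2\sum_i\Delta_{S,i}$. In view of (8), it suffices to bound $\sum_i\mathbb E_{\tilde\pi}\Delta_{S,i}$ by $d^{O(\log d/\varepsilon)}$.

Take the polynomial (2) for $A$ at $z=0$, and homogenize it to degree $d$ with a variable $t_0$. Write it as $\sum_\mu p_\mu t^\mu$. Let $\alpha$ be the exponent with $\alpha_c=N$ for all cells, and put $r_j=p_{\alpha+\mathbf e_j-\mathbf e_0}/p_\alpha$. Then $r_0=1$, and the counting in B.5 gives

$$\sum_i\mathbb E_{\tilde\pi}\Delta_{S,i}=(N+1)\sum_{c=1}^nr_c.$$

It remains to bound the $r_c$.

**Exchange.** Polarize each variable into $d$ copies, and apply (S5) to two sets that are nested within each group of copies. Four binomial coefficients change, each by a factor of at most $d$. Thus, whenever $\mu'_c>\mu_c$, there is $j$ with $\mu_j>\mu'_j$ and

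$$p_{\mu'}p_\mu\le d^6\,p_{\mu'-\mathbf e_c+\mathbf e_j}\,p_{\mu+\mathbf e_c-\mathbf e_j}.$$

First take $\mu'=\alpha+\mathbf e_c-\mathbf e_0$ and $\mu=\alpha+\mathbf e_j-\mathbf e_c$ for some $j\ne c$. The exchanged index is $0$ or $j$. Both cases give $p_{\alpha+\mathbf e_j-\mathbf e_c}/p_\alpha\le d^6r_j/r_c$.

Now take $\mu'=\alpha$. Whenever $p_\mu>0$ and $\mu_c<N$, we obtain $j$ with $\mu_j>\alpha_j$ and

$$p_{\mu+\mathbf e_c-\mathbf e_j}/p_\mu\ge d^{-12}r_c/r_j.\tag{10}$$

**Level sets.** Fix $s\ge0$, put $v_j=\max(\log r_j-s,0)$, and let $k$ be the number of cells with $v_c>0$. For these cells $r_c/r_j\ge e^{v_c-v_j}$.

Starting from any $\mu$ with $p_\mu>0$, apply (10) until each of these cells has exponent at least $N$. No donor falls below its value in $\alpha$, so this takes at most $Nk$ moves. The result $\hat\mu$ satisfies

$$\log(p_{\hat\mu}/p_\mu)\ge\sum_cv_c(N-\mu_c)-12Nk\log d.$$

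The map $\mu\mapsto\hat\mu$ is at most $d^{2Nk}$-to-one. Draw $\mu$ with probability proportional to $p_\mu$. Then $\mathbb E[p_{\hat\mu}/p_\mu]\le d^{2Nk}$ and $\mathbb E\mu_c=\widetilde{\mathrm{df}}_c$. Jensen's inequality yields

$$\frac\varepsilon2\sum_cv_c\le14Nk\log d.$$

Hence raising $s$ by $56N\log d/\varepsilon$ at least halves $k$. Starting from $s=0$, no cell remains after $\lfloor\log_2n\rfloor+1$ such steps. Thus $\log r_c=O(\log^2d/\varepsilon)$ for all cells.

**Unboundedness.** Let $H$ be a projection of rank $Nn+1$ with constant diagonal, which exists by the Schur–Horn theorem. For $K=\kappa I$ we have $\mathrm{df}_c\le N+1/n$. The vectors $w^*$ with $\mathrm{OPT}=0$ form a finite union of proper subspaces. For any other $w^*$, the ratio $\mathrm{OPT}/R_K$ diverges as $\kappa\to0$. ∎

### B.9 Proof of Theorem 10

Here $G=\beta G_0$ with $G_0=(I+H/\kappa)^{-1}\preceq I$. For a pruned set $T$, define

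$$J_T:=\min_{w_T=0}\big\{L(w)/\kappa+\|w-w^*\|^2\big\}=w_T^{*\top}((G_0)_{TT})^{-1}w_T^*.$$

**Few slots are empty.** Let $T$ range over the complements of masks, and let $w^*$ be Gaussian. The hypothesis gives

$$\tfrac12e^{-(C+1)d/2}\le\sum_T\mathbb Ee^{-J_T/2}=\sum_T\det\big(I+((G_0)_{TT})^{-1}\big)^{-1/2}\le2^d\max_T\det((G_0)_{TT})^{1/2}.$$

Thus $Z\ge\beta^m(16e^{C+1})^{-d}$. For $\beta\ge1$, the states with more than $\eta d$ empty slots have total weight at most $(M+1)^d\beta^{m-\eta d}$. With $\beta^\eta=128(M+1)e^{C+1}$, their $\nu$-probability is at most $1/8$.

**The loss is small.** Now fix any $w^*$. Since $g$ is multi-affine, $(1+M\partial_j)g(z)=g(z+M\mathbf e_j)$. For each slot $s$, choose $j_s$ independently and uniformly in its cell. Put $D=M\sum_s\mathbf e_{j_s}\mathbf e_{j_s}^\top\preceq M^2I$. Then

$$Z=\mathbb E\det(I+DG).$$

This identity holds for every matrix $G$. Differentiating in the direction $w^*w^{*\top}$ gives

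$$\frac Z\beta\,\mathbb E_\nu J_T=\mathbb E\Big[\det(I+DG)\,w^{*\top}D^{1/2}(I+D^{1/2}GD^{1/2})^{-1}D^{1/2}w^*\Big]\le ZM^2\|w^*\|^2.$$

So $L_S\le\kappa J_T\le8\beta M^2\kappa\|w^*\|^2$ with $\nu$-probability at least $7/8$.

Each empty slot accounts for one extra entry. Lemma 5 with $\zeta=1/4$ completes the proof, with $C'=8\beta M^2$. ∎

### B.10 Proof of Corollary 11

By operator monotonicity, $H(H+\kappa I)^{-1}\preceq\Pi+(\lambda/\kappa)I$. Apply Theorem 4 with $K=\kappa I$ and $\kappa=M\lambda/(\tau_N-\tau)$. For the algorithm, double $\kappa$ and apply Theorem 6 with $\varepsilon=\min\{1/4,(\tau_N-\tau)/2\}$.

For $\tau>\tau_N$, take the instance of Theorem 8(a) after $k$ steps, rescaled to $K=I$. Denote its optimum by $\theta$ and its ridge objective by $\rho$, so that $\theta/\rho\ge(N+1)^{2\gamma k}$. Its features lie in a space of dimension $(N+1)^k$.

For each unit vector $\mathbf e_j$ of that space, append two cells whose only nonzero feature is $\mathbf e_j/\sqrt2$. The total dimension is $d=O((N+1)^k)$. Let $X$ have all features as columns, so that $XX^\top$ is the matrix $F$ of the original instance. Put

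$$\Pi=X^\top F^{-1}X,\qquad w^*=X^\top F^{-1}y.$$

The diagonal of the projection $\Pi$ sums to at most $\tau$ on each old cell and to at most $1/2$ on each new cell. Also $\|w^*\|^2=\rho$.

If $w\in\mathbb S_{N:M}$ and $\Pi w=\Pi w^*$, then $Xw=y$. The new cells must then supply a residual of norm at least $\sqrt\theta$. Their feature matrix has operator norm $1$, so $\|w\|\ge\sqrt\theta$. For $H=\Gamma\Pi+I$, compactness now gives

$$\liminf_{\Gamma\to\infty}\mathrm{OPT}\ge(\sqrt\theta-\sqrt\rho)^2\ge\big((N+1)^{\gamma k}-1\big)^2\|w^*\|^2.\qquad∎$$

### B.11 Proof of Corollary 12

Let $r=\lfloor d/(8\mu M)\rfloor$ and $K=\kappa I$ with $\kappa=8\mu M\lambda_{r+1}=O(\lambda_d)$. Then

$$\mathrm{df}_c\le\frac{\mu M}d\sum_j\frac{\lambda_j}{\lambda_j+\kappa}\le\frac{\mu M}d\Big(r+\frac{d\lambda_{r+1}}\kappa\Big)\le\frac14.$$

Theorem 6 with $\varepsilon=1/4$ gives loss $O(\lambda_d\|w^*\|^2)$.

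On the other hand, $\mathrm{OPT}\ge\lambda_d\sum_c\min_{i\in c}(w_i^*)^2$. For Gaussian weights, the law of large numbers shows that this is $\Omega(\lambda_d\|w^*\|^2)$ with probability tending to one. ∎
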